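# Memory Characterization of Universal Evasion Attack on Finite-State Recurrent Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evasion attack on discrete sequences usually edits different positions in different instances. We ask how small one set of positions can be if editing it forces the same label on *every* instance. We study binary recurrent classifiers with $n$ steps, $w$ hidden states and position-dependent transitions. For at least one of the two labels, such a set exists with at most $\min\{2^{w/2}\sqrt n,\ (nw)^{6/7}\}$ positions. A set meeting the second bound can be computed in polynomial time from the transition tables. Constructions in the other direction give three memory regimes. Resisting all sets of fewer than $n^a$ positions takes $O(1)$ bits for $a<1/2$, $\Theta(\log\log n)$ bits for $1/2<a<\alpha^*$, and $\Theta(\log n)$ bits for $\alpha^*<a<1$. We place the critical exponent $\alpha^*$ between $\log_3 2$ and $6/7$. The proof also shows that a circuit computing the AND of two bits despite $k$ short-circuited gates needs at least $(k+1)^{7/6}$ gates. This improves the $\Omega(k\log k/\log\log k)$ bound of Kleitman, Leighton and Ma.

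## 1 INTRODUCTION

Most theory of evasion attack on discrete data concerns one instance at a time. Yet an adversary may have to secure write access before the data arrive, for example to certain entries of an event log or certain fields of a record. The adversary then adapts the values it writes to each instance, while the positions stay fixed.

Wang et al. [16] formalize such a shared *support* in their Eq. (9), which sums the attack objective over a data set. They search for it greedily on recurrent classifiers and find small ones in experiments. Their analysis compares the greedy support with the best support of the same size. It does not say whether any small support works on all instances. For an unrestricted classifier none need exist, since majority vote requires half of the positions. A recurrent classifier, however, must pass everything it has read through its hidden state. This raises two questions:

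- **Does limited memory alone create a small support that works on every instance?**
- **How much memory does a classifier need in order to have no such support?**

We answer both for classifiers with finitely many hidden states, such as recurrent networks run at finite precision. We assume nothing about smoothness, submodularity or the data distribution. Two limits on the scope are unavoidable. First, the attacker cannot choose which label is forced: making the AND of $n$ bits output 1 takes all $n$ positions. Second, the attack guarantees concern memories of less than about $\log_2 n$ bits, because a counter of that size computes majority.

Our contributions are the following:

- We prove a square-root law. Every binary classifier with $w$ states has a support of size at most $2^{w/2}\sqrt n$ that forces one label on all instances. Both the factor $\sqrt n$ and, for $w\le 2\log_3 n$, an exponential dependence on $w$ are necessary.
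- We give an algorithm, polynomial in the size of the transition tables, that finds such a support of size at most $(nw)^{6/7}$. It rests on a new extremal theorem for directed acyclic graphs. The same theorem raises a lower bound on fault-tolerant circuits [12] from nearly linear to a power greater than one.
- We show that the memory needed to resist supports of size $n^a$ has three regimes, separated by $a=1/2$ and by a critical exponent $\alpha^*<1$. We bound $\alpha^*$ from both sides but do not determine it.

## 2 RELATED WORK

Provable attacks on discrete data have largely been built on submodularity. Lei et al. [13] obtain submodular attack objectives by constraining the weights of a network. Wang et al. [16] use weak submodularity and introduce the shared support studied here. Universal triggers [15] fix the inserted values as well as their positions. No general guarantee is possible in that stricter setting, since the two-state parity classifier is not made constant by fixing any proper subset of its inputs.

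In collective coin flipping [2], a support is called a coalition and the remaining inputs are random. Kahn, Kalai and Linial [9] show that $O(n/\log n)$ positions control any balanced Boolean function on most uniform inputs. Ajtai and Linial [1] construct functions that resist $\Omega(n/\log^2 n)$ positions. Sublinear coalitions are also known for product distributions on bits [6] and for uniform inputs over arbitrary alphabets [4, 7]. These results apply to all functions, but they need independent coordinates and save only logarithmic factors. We restrict the memory instead, and obtain polynomial savings on every input.

The closest work mathematically is that of Kleitman, Leighton and Ma [12] on gates that fail by copying one of their inputs. They show that $O(k^{\log_2 3})$ gates suffice to compute the AND of two bits despite $k$ such faults, and that $\Omega(k\log k/\log\log k)$ gates are necessary. They leave the gap as an open problem, and we know of no later improvement of either bound. Subsequent work [3, 5, 10, 11] studies a different budget, namely a fraction of the gates on each path.

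We reuse three known ideas. The square-root law applies the length–width argument of Moore and Shannon [14] to sets of hidden states. Our constructions start from the tribes function of Ben-Or and Linial [2] and use a recursion that triples the size to double the resistance, as in [2, 12]. What matters here is a version whose number of states grows only additively. Finally, our search grows disjoint regions until they touch, as moat-growing algorithms for Steiner problems do [8].

## 3 UNIVERSAL ATTACKABILITY ANALYSIS

Let $\Sigma$ be a finite alphabet and $x=(x_1,\dots,x_n)\in\Sigma^n$ an instance. A *$w$-state recurrent classifier of length $n$* has a state set $Q$ with $|Q|=w$ and a fixed initial state $h_0$. It computes

$$h_i=\delta_i(h_{i-1},x_i)\quad(1\le i\le n),\qquad f(x)=\phi(h_n)\in\{0,1\}. \tag{1}$$

The maps $\delta_i:Q\times\Sigma\to Q$ and $\phi$ are arbitrary. Dependence on $i$ allows position-specific embeddings. The *memory* of the classifier is $\log_2 w$ bits. This model is also known as an ordered read-once branching program.

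**Definition 1.** *A set $S\subseteq\{1,\dots,n\}$ is a **universal support** for the label $y$ if every $x\in\Sigma^n$ has a modification $\hat x$, equal to $x$ outside $S$, with $f(\hat x)=y$. Let $K(f)$ be the least size of a universal support for either label.*

Let $K(n,w)$ be the maximum of $K(f)$ over all $w$-state classifiers of length $n$ and all alphabets. Let $W(n,k)$ be the least $w$ with $K(n,w)\ge k$.

With the 0/1 score for the label $y$, a universal support maximizes the multi-instance objective of [16] on every data set at once. Our budget counts positions, while theirs counts position–value pairs. The two agree when each position carries one binary attribute.

### 3.1 Memory Based Attackability Conditions

We give two upper bounds. The first is the stronger one for very small state sets.

**Theorem 1. Square-Root Law.** *Every $w$-state classifier of length $n$ satisfies*

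$$K(f)\le 2^{w/2}\sqrt n. \tag{2}$$

This bound becomes empty once $w$ reaches $\log_2 n$, that is, at about $\log_2\log_2 n$ bits of memory. The second bound reaches polynomially many states.

**Theorem 2. Polynomial Law.** *Every $w$-state classifier of length $n$ satisfies*

$$K(f)\le (nw)^{6/7}. \tag{3}$$

*Given the tables of $\delta_1,\dots,\delta_n$ and $\phi$, a universal support meeting this bound can be computed in time polynomial in $n$, $w$ and $|\Sigma|$.*

**Remark 1.** *Both attacks run online: the symbol written at a position depends only on that position and the current hidden state. Theorem 2 holds unchanged for any number of labels.*

For example, a classifier with at most $\frac1{12}\log_2 n$ bits of memory has a universal support of size at most $n^{13/14}$. On any data with two equally frequent classes, the attack brings its accuracy to $1/2$.

### 3.2 Three Memory Regimes

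The exponential factor in Theorem 1 cannot be replaced by a polynomial.

**Theorem 3.** *For every $n$, $K(n,3)\ge\lfloor\sqrt n\rfloor$. For every integer $d\ge 0$ with $3^d\le n$,*

$$K(n,2d+4)\ \ge\ \tfrac12\,(4/3)^{d/2}\sqrt n. \tag{4}$$

*The classifiers attaining these bounds have a binary alphabet.*

Taking $d=\lfloor (w-4)/2\rfloor$ and using $\log_2(4/3)>0.4$ gives the following.

**Corollary 3.1.** *For $4\le w\le 2\log_3 n$,*

$$2^{w/10-2}\sqrt n\ \le\ K(n,w)\ \le\ 2^{w/2}\sqrt n .$$

We can now answer the second question of the introduction.

**Theorem 4. Memory Regimes.** *There is a constant $\alpha^*$ with $\log_3 2\le\alpha^*\le 6/7$ such that, for fixed $a$ and $n\to\infty$,*

$$W(n,n^a)=\begin{cases}O(1), & 0<a<1/2,\\ \Theta(\log n), & 1/2<a<\alpha^*,\\ n^{\Theta(1)}, & \alpha^*<a<1.\end{cases} \tag{5}$$

*The implied constants may depend on $a$.*

The two thresholds have different meanings:

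- **Constant vs. logarithmic state sets.** Three states give resistance $\lfloor\sqrt n\rfloor$, and no constant number of states gives a larger exponent. Logarithmically many states already give $n^{0.63}$.
- **Logarithmic vs. polynomial state sets.** Beyond $\alpha^*$ the required number of states jumps exponentially. At every fixed exponent $a\ne\alpha^*$, a resistance achievable with $n^{o(1)}$ states is achievable with $O(\log n)$ states.

### 3.3 Link to Attacks on Random Instances

A support fails to be universal as soon as it fails on one instance. One might therefore hope that much smaller supports work on most instances. At the exponents $1/2$ and $\log_3 2$ this is not so. For $\Sigma=\{0,1\}$, let $u_f(S)$ be the fraction of all instances whose label can be changed by editing $S$.

**Theorem 5.**

*(i) There are four-state classifiers of unbounded length $n$, whose fraction of instances labeled 0 tends to $1/e$, such that $u_f(S)\le 3|S|/\sqrt n$ for every $S$.*

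*(ii) For every $n=3^d$ there is a classifier with $2d+3$ states, labeling exactly half of the instances 0, such that $u_f(S)\le |S|/n^{\log_3 2}$ for every $S$.*

## 4 PROVABLE SUPPORT SIZE OF MERGE-GUIDED SEARCH

Unrolling Eq. (1) in time gives a directed acyclic graph with $nw$ non-terminal nodes. The data choose a path through it, and the attacker chooses the outgoing edge at the nodes it controls. We solve this problem on an arbitrary finite directed acyclic graph. Nodes without successors are *terminals*. The other $M$ nodes are *internal*.

**Definition 2.** *Let $S$ be a set of internal nodes and $Y$ a set of nodes. Recursively, $S$ **steers** $v$ to $Y$ if one of the following holds:*

1. *$v\in Y$;*
2. *$v$ is internal and $S$ steers every successor of $v$ to $Y$;*
3. *$v\in S$ and $S$ steers some successor of $v$ to $Y$.*

Our method, *Merge-Guided Search* (MGS), keeps a table of steering sets. Whenever $z$ is reachable from $v$, the table stores an integer $\sigma(v,z)$ and a set $R(v,z)$ of at most $\sigma(v,z)$ nodes that steers $v$ to $\{z\}$. Otherwise $\sigma(v,z)=\infty$. Write

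$$B(v,t)=\{z:\sigma(v,z)<t\},\qquad \rho(v)=\min_{z\text{ terminal}}\sigma(v,z).$$

Algorithm 1 looks for an improvement of the table. It lets the data move freely inside the ball $B(v,t)$ and puts a token on every exit. It then tries to bring all tokens to one node. We identify a token $u$ with its node when reading the table, and write $\tau(u)$ for the round of its birth. In round $T$ its *territory* is $\{z:\sigma(u,z)\le T-\tau(u)\}$. Several tokens may temporarily occupy one node.

```
Input:  the table (σ, R), a node v, an integer t with 1 ≤ t ≤ ρ(v)
Output: a node set S and the remaining tokens
I ← B(v,t);  S ← ∅
put a token with τ = 0 on each node outside I with a predecessor in I
for T = 0 to M do
    repeat
        if the territory of a token u contains a node z of I then
            S ← S ∪ R(u,z);  remove u                         (absorption)
        else if the territories of two tokens u, u' share a node z then
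            S ← S ∪ R(u,z) ∪ R(u',z)
            replace u and u' by one token on z with τ = T     (merger)
    until neither case applies
end
```

Algorithm 1: Merge$(v,t)$

```
Input:  a directed acyclic graph and a node v0
Output: a terminal z and a set that steers v0 to {z}
for every v and every z reachable from v do
    σ(v,z) ← length of a shortest path from v to z
    R(v,z) ← the nodes of this path other than z
repeat
    if σ(v,u) + σ(u,z) < σ(v,z) for some v, u, z then
        σ(v,z) ← σ(v,u) + σ(u,z);  R(v,z) ← R(v,u) ∪ R(u,z)
    else if some Merge(v,t) ends with one token, on z, and |S| < σ(v,z) then
        σ(v,z) ← |S|;  R(v,z) ← S
until neither case applies
return a terminal z minimizing σ(v0,z), together with R(v0,z)
```

Algorithm 2: Merge-Guided Search (MGS)

**Theorem 6. Steering Bound.** *Let a directed acyclic graph have $M$ internal nodes, with arbitrary degrees and any number of terminals. For any node $v_0$, MGS finds in polynomial time a set of at most $M^{6/7}$ nodes that steers $v_0$ to a single terminal.*

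The proof, given in Appendix A, shows that balls in the final table grow faster than linearly. Suppose that the layers just outside $B(v,t)$ were thin. Disjoint territories would not fit in them, so the tokens would merge quickly. The last token would then be reached at a cost below $t$, although it lies outside $B(v,t)$.

Theorem 6 also applies to circuits. A gate is *short-circuited* if its output is replaced by one of its inputs, chosen by an adversary.

**Corollary 6.1. Short-Circuit Faults.** *Suppose a single-output circuit computes a function that depends on at least two variables, and remains correct whenever at most $k$ gates are short-circuited. Then it has at least $(k+1)^{7/6}$ gates. The gates may be of any type, fan-in and fan-out.*

## 5 CONCLUSION

A recurrent classifier with few hidden states has a fixed small set of positions that forces one label on all instances, whatever its transitions are. The memory required to avoid such sets passes from constant, through $\log\log n$ bits, to $\log n$ bits as the attack budget grows. The second transition follows from a bound on steering in directed acyclic graphs, which also improves the lower bound for circuits with short-circuit faults. We do not expect $6/7$ to be optimal. Whether $\alpha^*=\log_3 2$ remains open, as does the exact exponent in the problem of [12].

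## REFERENCES

[1] Miklós Ajtai and Nathan Linial. The influence of large coalitions. *Combinatorica*, 13, 1993.

[2] Michael Ben-Or and Nathan Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

[3] Mark Braverman, Klim Efremenko, Ran Gelles, and Michael A. Yitayew. Optimal short-circuit resilient formulas. arXiv:1807.05014, 2018.

[4] Eshan Chattopadhyay and Mohit Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401, 2026.

[5] Klim Efremenko, Bernhard Haeupler, Yael Tauman Kalai, Pritish Kamath, Gillat Kol, Nicolas Resch, and Raghuvansh Saxena. Circuits resilient to short-circuit errors. In *STOC*, 2022.

[6] Yuval Filmus, Lianna Hambardzumyan, Hamed Hatami, Pooya Hatami, and David Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. arXiv:1902.07426, 2019.

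[7] Ehud Friedgut. Small influential coalitions in $[0,1]^n$ via the junta theorem. arXiv:2610.03086, 2026.

[8] Michel X. Goemans and David P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

[9] Jeff Kahn, Gil Kalai, and Nathan Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

[10] Yael Tauman Kalai, Allison Lewko, and Anup Rao. Formulas resilient to short-circuit errors. In *FOCS*, 2012.

[11] Yael Tauman Kalai and Raghuvansh R. Saxena. Polynomial size, short-circuit resilient circuits for NC. In *ITCS*, 2025.

[12] Daniel Kleitman, Tom Leighton, and Yuan Ma. On the design of reliable Boolean circuits that contain partially unreliable gates. *Journal of Computer and System Sciences*, 55, 1997.

[13] Qi Lei, Lingfei Wu, Pin-Yu Chen, Alexandros Dimakis, Inderjit Dhillon, and Michael Witbrock. Discrete adversarial attacks and submodular optimization with applications to text classification. In *SysML*, 2019.

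[14] Edward F. Moore and Claude E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[15] Eric Wallace, Shi Feng, Nikhil Kandpal, Matt Gardner, and Sameer Singh. Universal adversarial triggers for attacking and analyzing NLP. In *EMNLP*, 2019.

[16] Yutong Wang, Yufei Han, Hongyan Bao, Yun Shen, Fenglong Ma, Jin Li, and Xiangliang Zhang. Attackability characterization of adversarial evasion attack on discrete data. In *KDD*, 2020.

## A PROOFS FOR MERGE-GUIDED SEARCH

Three facts follow from Definition 2 by induction in reverse topological order.

- **(F1)** Steering is preserved when $S$ or $Y$ is enlarged.
- **(F2)** If $S$ steers $v$ to $Y$ and steers every node of $Y$ to $Y'$, then it steers $v$ to $Y'$.
- **(F3)** If $S$ steers $v$ to $Y$, then it steers $v$ to the set of nodes of $Y$ reachable from $v$, and this set is nonempty.

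**Lemma 1.** *The following hold throughout a run of Merge$(v,t)$.*

*(a) No token lies in $I$, and $S$ steers every node of $I$ to the set of occupied nodes. In particular, at least one token remains.*

*(b) If $\sigma$ satisfies the triangle inequality and is at most 1 on edges, then every token $u$ satisfies $\sigma(v,u)\le t+\tau(u)$.*

*Proof.* (a) Since $1\le t\le\rho(v)$, the set $I$ contains $v$ and no terminal. At the start, every successor of a node of $I$ is in $I$ or is occupied. Hence the empty set steers every node of $I$ to the occupied nodes.

In a merger, $z\notin I$ because no absorption applies. The new set $S$ steers both removed tokens to $z$, so (F1) and (F2) preserve the claim.

In an absorption, $z$ is reachable from $u$, and $z\ne u$ because $u\notin I$. By acyclicity, $u$ is not reachable from $z$. By the invariant and (F3), $S$ steers $z$ to the occupied nodes other than $u$. The new set $S$ therefore steers $u$ to those nodes, and (F2) again preserves the claim. A token remains by (F3).

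(b) An initial token has a predecessor $u'$ with $\sigma(v,u')\le t-1$, which gives the bound. A token born on $z$ in round $T$ from a token $u$ has $\sigma(v,z)\le (t+\tau(u))+(T-\tau(u))=t+T$. ∎

By Lemma 1(a), (F1) and (F2), every update of MGS stores a valid steering set. Each update lowers an entry lying in $\{0,\dots,M\}$, so there are polynomially many updates. Each absorption or merger lowers the number of tokens by exactly one, so each call of Merge takes polynomial time. Hence MGS runs in polynomial time.

From now on $\sigma$ is the final table. It satisfies the triangle inequality and is at most 1 on edges. A last token lies outside $B(v,t)$, and no update applies, so

$$\text{if Merge}(v,t)\text{ ends with one token, then } |S|\ge t. \tag{6}$$

By Lemma 1(a), nothing changes in a run once only one token remains.

**Lemma 2.** *For every node $v$ and every integer $k$ with $1\le k\le\rho(v)$, we have $|B(v,k)|\ge k^{7/6}$.*

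*Proof.* We use induction on $k$, for all nodes simultaneously. Fix $v$ and write $V(t)=|B(v,t)|$.

**Small radii.** We have $V(1)\ge1$. For $1\le t<k$, the initial tokens of Merge$(v,t)$ occupy distinct nodes of $B(v,t+1)\setminus B(v,t)$. There are at least two of them, since otherwise the run ends with $S=\emptyset$, contrary to (6). Thus $V(k)\ge 2k-1$. This is at least $k^{7/6}$ for $k=1,2$. It also suffices for $3\le k<20$, where $k^{1/6}<5/3\le 2-1/k$.

**Large radii.** Let $k\ge20$. We claim that

$$V(k)-V(t)\ \ge\ \tfrac32\,(k-t)^{7/6}\qquad\text{for all integers } t\in[0.7k,\,k]. \tag{7}$$

Suppose not. Let $t$ be the largest integer in this range for which (7) fails, and put $L=k-t$. Then $1\le L\le0.3k$. Since (7) holds at $t+s$ for $1\le s\le L$, convexity gives

$$V(t+s)-V(t)\ <\ \tfrac32\big(L^{7/6}-(L-s)^{7/6}\big)\ \le\ \tfrac74\,L^{1/6}s. \tag{8}$$

Run Merge$(v,t)$. For $1\le s\le L$, let $n_s$ be the number of tokens at the end of round $s-1$. These rounds take place because $L\le\rho(v)\le M$. The sequence $n_s$ is nonincreasing.

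*Step 1: packing the territories.* At the end of round $s-1$, the territory of a token $u$ is $B(u,s-\tau(u))$. These territories are pairwise disjoint and avoid $B(v,t)$. By Lemma 1(b) and the triangle inequality, they lie in $B(v,t+s)\subseteq B(v,k)$, which contains no terminal. Thus $1\le s-\tau(u)\le\rho(u)$ and $s-\tau(u)<k$. The induction hypothesis and convexity give

$$V(t+s)-V(t)\ \ge\ \sum_u (s-\tau(u))^{7/6}\ \ge\ s^{1/6}\Big(s\,n_s-\tfrac76\sum_u\tau(u)\Big).$$

For $1\le i<s$, round $i$ performs $n_i-n_{i+1}$ operations, and each creates at most one token. Therefore

$$\sum_u\tau(u)\ \le\ \sum_{i=1}^{s-1} i\,(n_i-n_{i+1})\ =\ \sum_{i=1}^{s}(n_i-n_s).$$

Combining the two bounds,

$$V(t+s)-V(t)\ \ge\ s^{1/6}\Big(s\,n_s-\tfrac76\sum_{i=1}^{s}(n_i-n_s)\Big). \tag{9}$$

*Step 2: few tokens survive.* Put $a_s=2.3\,(L/s)^{1/6}$. We show that $n_s<a_s$ for all $s\le L$. Otherwise take the first $s$ with $n_s\ge a_s$. Since $\sum_{i\le s}i^{-1/6}\le\frac65s^{5/6}$,

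$$\sum_{i=1}^s(n_i-n_s)\ \le\ \sum_{i=1}^s(a_i-a_s)\ \le\ \tfrac15\,s\,a_s .$$

Now (9) gives

$$V(t+s)-V(t)\ \ge\ \tfrac{23}{30}\,s^{7/6}a_s\ =\ \tfrac{529}{300}\,L^{1/6}s\ >\ \tfrac74\,L^{1/6}s,$$

which contradicts (8).

*Step 3: only one token survives.* By Step 2, $n_s\ge j$ implies $s<(2.3/j)^6L$. Summing over the integers $j\ge3$,

$$\sum_{s=1}^{L}\max\{n_s-2,\,0\}\ \le\ 2.3^6\,L\sum_{j\ge3}j^{-6}\ <\ \frac L3. \tag{10}$$

Here we used $2.3^6<149$ and $\sum_{j\ge3}j^{-6}\le 3^{-6}+\frac15\,3^{-5}<0.0022$.

Step 2 also gives $n_L\le2$. If $n_L=2$, then (9) and (10) yield

$$V(k)-V(t)\ \ge\ \big(2-\tfrac7{18}\big)L^{7/6}\ >\ \tfrac32L^{7/6},$$

contrary to the choice of $t$. Hence $n_L=1$, and all operations occur by round $L-1$.

*Step 4: the resulting set is too small.* A token born in round $\tau$ and removed in round $T$ adds at most $T-\tau$ nodes to $S$. It is counted in each of $n_{\tau+1},\dots,n_T$. By (10),

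$$|S|\ \le\ \sum_{s=1}^{L}n_s\ <\ \tfrac73L\ \le\ 0.7k\ \le\ t.$$

This contradicts (6) and proves (7).

**Closing the induction.** Take $t=\lfloor 3k/4\rfloor$. Since $k\ge20$, we have $0.7k\le t<k$. Put $\xi=(k-t)/k\ge1/4$. The induction hypothesis and (7) give

$$V(k)\ \ge\ t^{7/6}+\tfrac32(k-t)^{7/6}\ =\ k^{7/6}\psi(\xi),\qquad \psi(\xi)=(1-\xi)^{7/6}+\tfrac32\,\xi^{7/6}.$$

The function $\psi$ is convex, $\psi(0)=1$, and $\psi(1/4)>0.714+0.297>1$. Hence $\psi(\xi)\ge1$. ∎

**Proof of Theorem 6.** The returned set has at most $k=\rho(v_0)$ nodes. If $k\ge1$, the ball $B(v_0,k)$ consists of internal nodes, so Lemma 2 gives $M\ge k^{7/6}$. ∎

**Proof of Theorem 2.** The *unrolled graph* of $f$ has internal nodes $(i,q)$ for $0\le i<n$ and $q\in Q$, and one terminal for each label. The successors of $(i,q)$ are the nodes $(i+1,\delta_{i+1}(q,c))$ for $c\in\Sigma$, where $(n,q')$ stands for the terminal $\phi(q')$.

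Theorem 6 gives a set $S$ of at most $(nw)^{6/7}$ nodes that steers $(0,h_0)$ to a terminal $y$. Let the support consist of all positions $i+1$ such that $(i,q)\in S$ for some $q$. The attacker keeps the computation on nodes that are steered to $y$. At such a node outside $S$, every symbol does this. At such a node in $S$, some symbol does, and the attacker writes it. The computation ends at $y$. ∎

**Proof of Corollary 6.1.** Let the successors of a gate be the nodes that feed it. The terminals are the input variables and the constants. Suppose there are fewer than $(k+1)^{7/6}$ gates. By Theorem 6, some set $S$ of at most $k$ gates steers the output to one terminal $z$.

Short-circuit each gate of $S$ that is steered to $z$ to a successor that is steered to $z$. By induction, the value of every node steered to $z$ is now a function of the value of $z$. The output thus depends on at most one variable, a contradiction. ∎

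## B PROOF OF THE SQUARE-ROOT LAW

For $Y\subseteq Q$, let $\exists_iY$ be the set of states from which some symbol leads into $Y$ at step $i$. Let $\forall_iY$ be the set of states from which every symbol does. Given a set $S$ of positions, put $Y_n=\phi^{-1}(1)$ and

$$Y_{i-1}=\exists_iY_i\ \text{ if } i\in S,\qquad Y_{i-1}=\forall_iY_i\ \text{ if } i\notin S.$$

Call $S$ *winning* if $h_0\in Y_0$.

A winning set is a universal support for the label 1, since its attacker can keep $h_i\in Y_i$. If $S$ is not winning, its complement is a universal support for the label 0. Indeed, suppose $h_{i-1}\notin Y_{i-1}$. If $i\in S$, every symbol leads outside $Y_i$. If $i\notin S$, some symbol does, and the attacker writes it.

Form a directed graph on the pairs $(i,Y)$ with $0\le i\le n$ and $Y\subseteq Q$. For $i\ge1$, draw an edge of length 1 from $(i,Y)$ to $(i-1,\exists_iY)$, and an edge of length 0 from $(i,Y)$ to $(i-1,\forall_iY)$. Measure distances from $(n,\phi^{-1}(1))$. Sets $S$ correspond to paths of length $|S|$ from this vertex to layer 0. Winning sets correspond to paths that end in a *goal*, meaning a vertex $(0,Y)$ with $h_0\in Y$.

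Put $\Lambda=\sqrt{2^wn}$. If some goal is at distance at most $\Lambda$, there is a winning set of size at most $\Lambda$, and we are done.

Otherwise, for $0\le j\le\lfloor\Lambda\rfloor$, let $S_j$ be the set of positions $i\ge1$ such that some vertex $(i,Y)$ is at distance exactly $j$. Along an edge, the distance increases by at most the length of the edge. Every path to a goal therefore leaves a vertex at distance $j$ by an edge of length 1. So every winning set meets $S_j$. The complement of $S_j$ is then not winning, and $S_j$ is a universal support for the label 0.

Each vertex has only one distance, so $\sum_j|S_j|\le 2^wn=\Lambda^2$. There are more than $\Lambda$ sets $S_j$, so one of them has size at most $\Lambda$. This proves Theorem 1. ∎

## C PROOFS FOR THE MEMORY REGIMES

A *decision graph* $D$ is a directed acyclic graph with terminals 0 and 1 and an internal root. Each internal node has its own input bit and two outgoing edges, one for each value of that bit. Following the bits from the root defines a Boolean function $f_D$. Write $|D|$ for the number of internal nodes and $K(D)=K(f_D)$.

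**Lemma 3.** *A set $S$ is a universal support of $f_D$ for $y$ if and only if it steers the root to $\{y\}$.*

*Proof.* If $S$ steers the root to $y$, the attacker keeps the path on steered nodes, as in the proof of Theorem 2. Suppose it does not. Every unsteered internal node outside $S$ has an unsteered successor; set its bit to point there. Every unsteered node of $S$ has only unsteered successors. Whatever the attacker writes, the path never reaches $y$. ∎

Number the internal nodes topologically. After $i$ bits have been read, call an unread internal node *pending* if it is the root or has a predecessor among the first $i$ nodes. Let $\omega(D)$ be the largest number of pending nodes at any time. A recurrent classifier computes $f_D$ by remembering the first unread node or terminal on the path. This takes at most $\omega(D)+2$ states.

Let $D[E]$ be obtained by replacing each internal node of $D$ with a copy of $E$. Edges into the node enter the root of its copy, and the two terminals of the copy are identified with the two successors of the node. Number the nodes of $D[E]$ copy by copy.

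**Lemma 4.** *We have $|D[E]|=|D||E|$, $\ K(D[E])\ge K(D)K(E)$, and $\ \omega(D[E])\le\omega(E)+|D|-1$.*

*Proof.* The first statement is immediate. While one copy is being read, a pending node is either pending within that copy or is the root of a later copy. This gives the third statement.

For the second, note that $f_{D[E]}$ is $f_D$ applied to disjoint copies of $f_E$. Let $|S|<K(D)K(E)$ and fix a label $y$. Call a copy heavy if it contains at least $K(E)$ positions of $S$. Fewer than $K(D)$ copies are heavy. So we can prescribe outputs for the other copies that make $f_D=1-y$, whatever the heavy copies output. In each copy that is not heavy, $S$ is not a universal support for either label. Its bits outside $S$ can therefore be set to force the prescribed output. On the resulting instance, editing $S$ cannot produce $y$. ∎

Below we freely pad classifiers with ignored positions. This changes neither $K(f)$ nor the number of states.

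**Proof of Theorem 3.** Let $E_m$ compute the tribes function on $m$ consecutive blocks of $m$ bits, which is 1 if some block is all ones. A set of fewer than $m$ positions misses a whole block and also misses a position in every block. It therefore forces neither label, so $K(E_m)\ge m$. Three states suffice: already accepted, current block alive, and current block failed. Taking $m=\lfloor\sqrt n\rfloor$ proves the first claim.

As a decision graph, $E_m$ moves on a 1 to the next bit of the block, or to terminal 1 at the end of the block. On a 0 it moves to the start of the next block, or to terminal 0 if there is none. Hence $\omega(E_m)\le2$.

The *selector* $\mathrm{Sel}$ is the three-node decision graph that outputs $x_2$ if $x_1=1$ and $x_3$ otherwise. No single position forces either label, and the pair $\{2,3\}$ does, so $K(\mathrm{Sel})=2$.

Starting from $E_m$, apply $E\mapsto\mathrm{Sel}[E]$ a total of $d$ times. By Lemma 4 the result has $3^dm^2$ positions, has $K\ge2^dm$, and needs at most $2d+4$ states. Taking $m=\lfloor\sqrt{n/3^d}\rfloor\ge\frac12\sqrt{n/3^d}$ gives (4). ∎

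**Proof of Theorem 4.** Define

$$\alpha^*=\sup\Big\{\frac{\log K(D)}{\log|D|}\ :\ D\text{ a decision graph with } |D|\ge2,\ K(D)\ge1\Big\}.$$

The selector gives $\alpha^*\ge\log_32$. Lemma 3 and Theorem 6 give $\alpha^*\le6/7$.

*The range $a<1/2$.* Theorem 3 gives $W(n,n^a)\le3$ for large $n$.

*The range $1/2<a<\alpha^*$.* Theorem 1 gives $W(n,n^a)\ge(2a-1)\log_2n$. For the upper bound, fix $D$ with $|D|\ge 2$ and $K(D)=|D|^{a'}$ for some $a'>a$. Put $D_1=D$ and $D_{j+1}=D[D_j]$, and let $d=\lfloor\log_{|D|}n\rfloor$. By Lemma 4, $D_d$ has at most $n$ positions and needs at most $d|D|+2=O(\log n)$ states. Also $K(D_d)\ge(n/|D|)^{a'}\ge n^a$ for large $n$.

*The range $\alpha^*<a<1$.* Let $k=\lceil n^a\rceil$, so that $2k-1\le n$ for large $n$. Majority on $2k-1$ positions has $K=k$, and a counter that saturates at $k$ computes it. Hence $W(n,n^a)\le k+1$.

For the lower bound, let $f$ have $w$ states. In its unrolled graph, replace each internal node having $j\le w$ successors by a chain of $\max\{1,j-1\}$ binary nodes whose exits are those successors. This gives a decision graph $D$ with $|D|\le nw^2$. By Lemma 3, some set $S$ of $K(D)$ nodes steers its root to a terminal.

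Suppose the first node of a chain is steered to that terminal. Then some exit of the chain is steered to it as well. If the chain avoids $S$, all its exits are. By induction, the original nodes whose chains meet $S$ steer $(0,h_0)$ to the same terminal in the unrolled graph. As in the proof of Theorem 2,

$$K(f)\ \le\ K(D)\ \le\ (nw^2)^{\alpha^*}.$$

Thus $W(n,n^a)\ge n^{(a/\alpha^*-1)/2}$. ∎

## D PROOFS FOR RANDOM INSTANCES

Draw the bits outside $S$ uniformly. Call a function *undetermined* if both of its values can still be obtained by setting the bits in $S$. Then $u_f(S)$ is the probability that $f$ is undetermined.

**Proof of Theorem 5(i).** For $r\ge1$ put $m=\lceil r2^r\ln2\rceil\le r2^r$. Let $f$ be an OR of $2^r$ terms, where each term is an AND of $m$ clauses and each clause is an OR of $r$ bits. All bits are distinct, so $n=2^rmr\le(r2^r)^2$. Four states suffice: already accepted; current term failed; term alive with the current clause satisfied; and term alive with the current clause not yet satisfied.

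A term equals 1 with probability $\pi=(1-2^{-r})^m\le2^{-r}$, and $2^r\pi\to1$. Hence $\Pr[f=0]=(1-\pi)^{2^r}\to1/e$.

Consider a term containing $s$ positions of $S$. Let $s_j$ of them lie in its $j$th clause, and let $c\le\min\{s,m\}$ be the number of clauses with $s_j\ge1$. The term can be made 1 with probability $(1-2^{-r})^{m-c}$. By convexity in $c$, this is at most $\pi+s/m$.

The term is forced to be 1 with probability $\prod_j(1-2^{s_j-r})$. We have $2^{s_j-r}\le s_j/r$ for $1\le s_j\le r$, so this probability is at least $\pi(1-s/r)$.

The term is therefore undetermined with probability at most $s/m+\pi s/r$. If $f$ is undetermined, so is some term. Hence

$$u_f(S)\ \le\ |S|\Big(\frac1m+\frac{\pi}{r}\Big)\ \le\ \frac{(1+1/\ln2)\,|S|}{r2^r}\ \le\ \frac{3|S|}{\sqrt n}.\qquad ∎$$

**Proof of Theorem 5(ii).** Let $F_0$ be a single bit and $F_{d+1}=\mathrm{Sel}[F_d]$. By Lemma 4, $F_d$ has $3^d$ positions and needs at most $2d+3$ states.

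Flipping a fixed set of bits negates the output of $F_d$. For $d=0$, flip the single bit. For larger $d$, apply the previous flip to the second and third copies. Hence $F_d$ is balanced. Moreover, if it is undetermined with probability $u$, it is forced to each value with probability $(1-u)/2$.

Let $u_1,u_2,u_3$ be the probabilities that the three copies are undetermined. If the first copy is determined, the selector is undetermined exactly when the selected copy is. If the first copy is undetermined, the selector is undetermined unless the other two copies are forced to the same value. By independence,

$$u=(1-u_1)\frac{u_2+u_3}{2}+u_1\Big(1-\frac{(1-u_2)(1-u_3)}2\Big)=\frac{u_1+u_2+u_3-u_1u_2u_3}{2}.$$

Induction on $d$ gives $u\le|S|/2^d=|S|/n^{\log_32}$. ∎
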